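# Preference robust distortion risk under bounded subadditivity: covering duality and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tversky and Wakker formalized the possibility and certainty effects as lower and upper subadditivity of the distortion function. Preference robust models substitute a concave–convex shape for these conditions. We treat the conditions themselves, with given boundary constants, and show that they define a bin covering problem. Elicited decision weights are consistent with both effects if and only if every admissible cover of the unit interval has total weight at least one. For bounded losses, this yields an exact dual formula for the worst-case distortion risk and a characterization of the associated stochastic dominance. For fixed rational boundary constants, deciding this dominance is NP-complete for finite lotteries, EXPTIME-complete for lattice histograms, and EXPTIME-hard for piecewise constant densities. The same holds for bounding the worst-case risk after one certainty equivalent question. Hence no exact polynomial-time test exists for histograms, without any complexity assumption. If the elicited comparisons may be relaxed by $\varepsilon$, the worst case can be approximated within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

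**KEYWORDS**
bin covering, bounded subadditivity, computational complexity, preference robust distortion risk measure, stochastic dominance

## 1 | INTRODUCTION

A distortion risk measure evaluates a loss after its tail probabilities have been transformed by a weighting function (Yaari, 1987). The best documented feature of this function is that a change in probability counts for more next to impossibility or certainty than in between. Tversky and Wakker (1995) express this by two families of inequalities, *lower* and *upper subadditivity*, and characterize them through preferences of the Allais type. Wakker (2010) uses the same conditions to define likelihood insensitivity.

When a decision maker's (DM's) preferences are only partly known, preference robust optimization takes the worst case over all preferences that fit the available information (Armbruster & Delage, 2015; Delage & Li, 2018). Wang and Xu (2023) introduce the corresponding *preference robust distortion risk measure* (PRDRM). They motivate one of their ambiguity sets by lower and upper subadditivity, but define it by concavity and convexity on the two sides of a known turning point. For finite lotteries, this leads to a linear program. Curvature assumptions also underlie the dominance rules of Baucells and Heukamp (2006) and the algorithms of Jin et al. (2025). Zhang et al. (2026) regard the turning point as unknown and therefore drop the shape restriction.

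The behavioral conditions need no turning point, and they define a convex set. They also admit DMs whom the concave–convex model excludes (Example 2.2). It is therefore natural to ask what exactly they imply about observed choices, and whether these implications can be computed. We obtain three results.

First, we find all restrictions that the two conditions, with given boundary constants, place on a set of elicited decision weights (Theorem 3.3 and Corollary 3.4). The restrictions are indexed by covers of the unit interval by "left" and "right" pieces.

Second, for bounded losses and any consistent family of elicited comparisons, we express the PRDRM through a fractional covering problem (Theorem 4.2). In particular, we characterize when all such DMs prefer one loss to another. This is a counterpart of the Rothschild and Stiglitz (1970) theorem for risk averters. It also leads to an approximation scheme that relaxes the comparisons slightly (Theorem 4.5).

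Third, we show that exact computation is intractable (Theorem 5.1). Comparing two piecewise constant densities is EXPTIME-hard, and so provably impossible in polynomial time. Under concavity or a concave–convex shape, the same comparison is elementary.

Our tools come from integer programming and bin packing. Subadditive dual functions go back to Gomory and Johnson (1972), and Lueker (1983) used them for packing with continuous size distributions; see Rhee and Talagrand (1989) for covering. When both conditions hold on all of $[0,1]$, our covering problem is the classical one. The new point in the duality is that two subadditivity conditions, imposed on different ranges, can be met simultaneously. NP-hardness of perfect packing for discrete distributions appears in Coffman et al. (2000), and our finite case is a variant of it. The approximation scheme follows the idea of Karmarkar and Karp (1982). To our knowledge, the EXPTIME lower bounds are new for bin packing as well.

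Section 2 sets up the model, and Section 3 characterizes the ambiguity set. Section 4 gives the reformulation, Section 5 proves the complexity results, and Section 6 concludes. One proof is deferred to the appendix.

## 2 | PROBLEM SETUP

A *distortion function* is a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Continuity is not required. Its dual is $\bar g(t):=1-g(1-t)$.

All losses are bounded and, after a common affine change of units, take values in $[0,1]$. For a loss $X$, let $F_X$ be its distribution function and $S_X:=1-F_X$. Let $\mu_X$ and $\nu_X$ be the images of Lebesgue measure on $[0,1]$ under $S_X$ and $F_X$. The distortion risk measure is

$$\rho_g(X):=\int_0^1 g(S_X(x))\,dx=\int g\,d\mu_X=1-\int \bar g\,d\nu_X. \tag{1}$$

### 2.1 | Bounded subadditivity

We call a function $f$ *subadditive up to* $c$ if $f(x+y)\le f(x)+f(y)$ whenever $x,y\ge0$ and $x+y\le c$.

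**Definition 2.1** (Tversky & Wakker, 1995). For $a,b\in(0,1]$, let $\mathcal G_{a,b}$ be the set of distortion functions $g$ such that

$$g\text{ is subadditive up to }a,\qquad \bar g\text{ is subadditive up to }b. \tag{2}$$

The first condition is the possibility effect: $g(q)\ge g(p+q)-g(p)$ for $p+q\le a$. The second is the certainty effect: $1-g(1-q)\ge g(p+q)-g(p)$ for $p\ge1-b$. The constants $a$ and $b$ are fixed throughout.

The set $\mathcal G_{a,b}$ is convex. Under pointwise convergence it is closed in the Helly space of nondecreasing maps $[0,1]\to[0,1]$, which is compact and first countable. Thus $\mathcal G_{a,b}$ is compact, and $g\mapsto\int g\,d\mu$ is continuous on it for every finite measure $\mu$, by dominated convergence.

### 2.2 | Robust risk and dominance

Suppose that the DM weakly prefers $G_m$ to $B_m$ for every $m$ in an index set $\mathcal I$. The ambiguity set is

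$$\mathcal G':=\{g\in\mathcal G_{a,b}:\rho_g(G_m)\le\rho_g(B_m)\text{ for all }m\in\mathcal I\}. \tag{3}$$

Constant losses and infinite $\mathcal I$ are allowed. Hence (3) includes the certainty equivalent and tail sensitivity constraints of Wang and Xu (2023). Define

$$\Delta_{\mathcal G'}(X,Y):=\sup_{g\in\mathcal G'}\,[\rho_g(X)-\rho_g(Y)],$$

with $\sup\emptyset=-\infty$. The PRDRM is $\rho_{\mathcal G'}(X):=\Delta_{\mathcal G'}(X,0)$. We write $X\preceq Y$ if $\rho_g(X)\le\rho_g(Y)$ for all $g\in\mathcal G_{a,b}$.

**Example 2.2.** Suppose that elicitation gives $g(j/4)=j/4$ for $j=0,\dots,4$. The only such function that is concave on $[0,\frac12]$ and convex on $[\frac12,1]$ is the identity. That model therefore assigns robust risk $0.3$ to a unit loss of probability $0.3$.

Now put $g(t)=\lceil4t\rceil/5$ at all other points. This is a covering analogue of a function of Fekete and Schepers (2001). It is nondecreasing, equals its dual, and is subadditive up to $1$. It thus lies in every $\mathcal G_{a,b}$ and fits the data, yet it assigns risk $0.4$ to the same loss.

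## 3 | CHARACTERIZATION OF THE AMBIGUITY SET

**Definition 3.1.** A *cover* consists of *left pieces* $x_1,\dots,x_k\in[0,1]$ and *right pieces* $y_1,\dots,y_l\in[0,1]$, where $k,l\ge0$, such that some $z\in[0,1]$ satisfies

$$\sum_i x_i\ge z,\qquad \sum_j y_j\ge1-z,\qquad z\le a\ \text{ if }k\ge2,\qquad 1-z\le b\ \text{ if }l\ge2.$$

Given price functions $\alpha,\beta:[0,1]\to[0,\infty]$, its *cost* is $\sum_i\alpha(x_i)+\sum_j\beta(y_j)$.

Every $g\in\mathcal G_{a,b}$ and every cover satisfy

$$\sum_i g(x_i)+\sum_j\bar g(y_j)\ge g(z)+\bar g(1-z)=1. \tag{4}$$

Indeed, $\sum_i g(x_i)\ge g(z)$ is clear for $k\le1$. For $k\ge2$, shorten the pieces until they sum to $z$ and apply (2). The right pieces are treated in the same way.

For the converse we need an intermediate result. Call a pair $(u,v)$ of nondecreasing maps $[0,1]\to[0,1]$ *admissible* if $u(0)=v(0)=0$, $u$ is subadditive up to $a$, $v$ is subadditive up to $b$, and $u(t)+v(1-t)\ge1$ for all $t$.

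**Lemma 3.2.** *Every admissible pair lies pointwise above an admissible pair $(u,v)$ such that*

$$v(y)\le v(s)+u(y-s)\quad\text{for }1-a\le s\le y\le1, \tag{5}$$

$$u(x)\le u(s)+v(x-s)\quad\text{for }1-b\le s\le x\le1. \tag{6}$$

*Proof.* Given an admissible pair $(u,v)$, define

$$v'(y):=\inf\{v(s)+u(y-s):\ s=y\ \text{ or }\ 1-a\le s\le y\}.$$

Then $0\le v'\le v$. We check that $(u,v')$ is admissible.

For monotonicity, let $y_1\le y_2$ and let $s$ be feasible for $y_2$. If $s\ge y_1$, then $v'(y_1)\le v(s)$. Otherwise $s$ is feasible for $y_1$, and $u(y_1-s)\le u(y_2-s)$. Hence $v'(y_1)\le v'(y_2)$.

For subadditivity, let $y=y_1+y_2\le b$, let $s_i$ be feasible for $y_i$, and put $s=s_1+s_2$. Either $s=y$ or $s\ge1-a$. In both cases $s$ is feasible for $y$, $s\le b$, and $y-s\le a$. Therefore

$$v'(y)\le v(s)+u(y-s)\le\sum_{i=1}^2\,[v(s_i)+u(y_i-s_i)].$$

Finally, if $1-a\le s\le y$, then $u(1-y)+u(y-s)+v(s)\ge u(1-s)+v(s)\ge1$. Together with the case $s=y$, this gives $u(1-y)+v'(y)\ge1$.

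Apply this operation and its mirror image for $u$ alternately. The pairs decrease pointwise. Their limit is admissible and satisfies (5) and (6). □

**Theorem 3.3.** *Let $\alpha,\beta:[0,1]\to[0,\infty]$. There exists $g\in\mathcal G_{a,b}$ with $g\le\alpha$ and $\bar g\le\beta$ if and only if every cover costs at least one.*

*Proof.* Necessity follows from (4). For sufficiency, put

$$u(z):=\min\Big\{1,\ \inf\Big\{\sum_{i=1}^k\alpha(x_i):\ \sum_{i=1}^k x_i\ge z,\ \ k\le1\text{ if }z>a\Big\}\Big\},$$

and define $v$ in the same way from $\beta$ and $b$. Both functions are nondecreasing and vanish at $0$. Concatenating lists of pieces gives the required subadditivity, and the hypothesis gives $u(z)+v(1-z)\ge1$. So $(u,v)$ is admissible, with $u\le\alpha$ and $v\le\beta$. By Lemma 3.2, we may also assume (5) and (6).

Write $w(t):=1-v(1-t)$, so that $w\le u$. Let $g(t)$ be the point of $[w(t),u(t)]$ nearest to $\frac12$:

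$$g(t):=\max\{w(t),\ \min\{u(t),\tfrac12\}\}.$$

Then $\bar g(t)$ is the point of $[1-u(1-t),v(t)]$ nearest to $\frac12$. Hence $g$ is a distortion function with $g\le u$ and $\bar g\le v$.

Let $x+y\le a$. If $g(x)$ and $g(y)$ are both at least $\frac12$, then $g(x+y)\le1\le g(x)+g(y)$. Otherwise we may assume $g(x)<\frac12$, which forces $g(x)=u(x)$. Inequality (5), applied at $1-y$ with $s=1-x-y$, gives

$$w(x+y)\le u(x)+w(y).$$

Subadditivity of $u$ gives

$$\min\{u(x+y),\tfrac12\}\le u(x)+\min\{u(y),\tfrac12\}.$$

Taking maxima yields $g(x+y)\le g(x)+g(y)$. The same argument with (6) shows that $\bar g$ is subadditive up to $b$. □

**Corollary 3.4.** *Let $T\subset[0,1]$. Decision weights $v:T\to[0,1]$ extend to a member of $\mathcal G_{a,b}$ if and only if*

$$\sum_i v(x_i)+\sum_j\,[1-v(1-y_j)]\ge1 \tag{7}$$

*for every cover with all $x_i\in T$ and all $1-y_j\in T$.*

*Proof.* Apply Theorem 3.3 with $\alpha(t)=v(t)$ and $\beta(1-t)=1-v(t)$ for $t\in T$, and with infinite prices elsewhere. □

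**Example 3.5.** The two effects cannot be tested separately. Let $a=b=0.9$, $v(0.3)=0.28$ and $v(0.8)=0.81$. The choice $g(t)=\min\{0.28\lceil t/0.3\rceil,0.81\}$ for $t<1$ fits the data and the possibility effect. The choice $\bar g(t)=\min\{0.19\lceil t/0.2\rceil,0.72\}$ for $t<1$ fits the data and the certainty effect. No function fits both effects, because the cover with left pieces $0.3,0.3$ and right pieces $0.2,0.2$ costs $0.94$.

## 4 | REFORMULATION FOR PRDRM

### 4.1 | Bounded losses

The covers with $k$ left and $l$ right pieces form a compact set $C_{k,l}\subset[0,1]^{k+l}$, and $C_{0,0}$ is empty. Let $\mu,\nu$ be finite Borel measures on $[0,1]$, viewed as stocks of left and right pieces. A *covering from* $(\mu,\nu)$ is a measure $\Pi$ on the disjoint union of the $C_{k,l}$ such that, for every Borel set $A$,

$$\int\#\{i:x_i\in A\}\,d\Pi\le\mu(A),\qquad \int\#\{j:y_j\in A\}\,d\Pi\le\nu(A).$$

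We write $|\cdot|$ for total mass and $\operatorname{cov}(\mu,\nu)$ for the supremum of $|\Pi|$.

**Lemma 4.1.** *The supremum is attained, and*

$$\operatorname{cov}(\mu,\nu)=\min_{g\in\mathcal G_{a,b}}\Big\{\int g\,d\mu+\int\bar g\,d\nu\Big\}. \tag{8}$$

*Proof.* The minimum exists by compactness; call it $m^*$. Integrating (4) gives $|\Pi|\le m^*$ for every covering. We construct a covering of mass at least $m^*$.

*Step 1.* Let $\mu_N,\nu_N$ be the images of $\mu,\nu$ under $t\mapsto\lceil Nt\rceil/N$. Consider the covers whose pieces are positive multiples of $1/N$, with at most $N$ pieces on each side. Maximizing the mass of a covering from $(\mu_N,\nu_N)$ supported on these covers is a finite linear program. Let $\Pi_N$ be optimal.

By linear programming duality, there are nonnegative prices $\alpha,\beta$ on the positive grid points under which each of these covers costs at least one and

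$$\int\alpha\,d\mu_N+\int\beta\,d\nu_N=|\Pi_N|.$$

Here we set the prices to $0$ at $0$ and to $\infty$ off the grid. Every cover of finite cost contains one of the above covers, so it costs at least one. Theorem 3.3 gives $g\in\mathcal G_{a,b}$ with $g\le\alpha$ and $\bar g\le\beta$. Since $g$ and $\bar g$ are nondecreasing,

$$m^*\le\int g\,d\mu_N+\int\bar g\,d\nu_N\le|\Pi_N|.$$

*Step 2.* The covers with at least $K$ pieces have $\Pi_N$-mass at most $(|\mu|+|\nu|)/K$. The sequence $(\Pi_N)$ is therefore bounded and tight. A subsequence converges weakly to some $\Pi$ with $|\Pi|\ge m^*$. For continuous $\phi\ge0$, along this subsequence,

$$\int\sum_i\phi(x_i)\,d\Pi\le\liminf_N\int\sum_i\phi(x_i)\,d\Pi_N\le\lim_N\int\phi\,d\mu_N=\int\phi\,d\mu.$$

The same holds for right pieces. Thus $\Pi$ is a covering from $(\mu,\nu)$. □

**Theorem 4.2.** *Let all losses take values in $[0,1]$, and let the set $\mathcal G'$ in (3) be nonempty. Then*

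$$\Delta_{\mathcal G'}(X,Y)=\inf_{\lambda\ge0}\Big\{1+\sum_m\lambda_m-\operatorname{cov}\Big(\mu_Y+\sum_m\lambda_m\mu_{G_m},\ \nu_X+\sum_m\lambda_m\nu_{B_m}\Big)\Big\}, \tag{9}$$

*where $\lambda$ ranges over finitely supported vectors indexed by $\mathcal I$. The case $Y=0$ gives $\rho_{\mathcal G'}(X)$. Moreover,*

$$X\preceq Y\iff\operatorname{cov}(\mu_Y,\nu_X)\ge1. \tag{10}$$

*Proof.* The Lagrangian

$$\rho_g(X)-\rho_g(Y)+\sum_m\lambda_m[\rho_g(B_m)-\rho_g(G_m)]$$

is affine in $\lambda$. It is affine and continuous in $g$ on the compact convex set $\mathcal G_{a,b}$. By the minimax theorem (Fan, 1953), $\Delta_{\mathcal G'}(X,Y)$ is the infimum over $\lambda$ of its maximum over $g$. By (1), the Lagrangian equals

$$1+\sum_m\lambda_m-\int g\,d\Big(\mu_Y+\sum_m\lambda_m\mu_{G_m}\Big)-\int\bar g\,d\Big(\nu_X+\sum_m\lambda_m\nu_{B_m}\Big).$$

Lemma 4.1 gives (9). Taking $\mathcal I=\emptyset$ gives (10). □

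*Remark 4.3.* In the unit square, cut the region above the graph of $F_Y$ and the region below the graph of $F_X$ into vertical segments. First-order dominance says that these segments cover the square where they stand. The inequality $\mathbb E[X]\le\mathbb E[Y]$ says that they have enough total area. Condition (10) lies in between: the segments may be regrouped into covers, but no segment may be divided.

### 4.2 | Finite lotteries and approximation

**Corollary 4.4.** *Let $\mathcal I$ be finite and all losses finitely distributed. Let $T$ be the set of values of their survival functions.*

*(i) $\Delta_{\mathcal G'}(X,Y)$ is the value of the finite linear program that maximizes $\int v\,d(\mu_X-\mu_Y)$ over $v\in[0,1]^T$, subject to $\int v\,d(\mu_{G_m}-\mu_{B_m})\le0$ for $m\in\mathcal I$ and to (7) for all inclusion-minimal covers.*

*(ii) If $a$, $b$ and all points of $T$ are multiples of $1/M$, one may instead take $v$ on the whole grid. Constraint (7) is then replaced by $v(0)=0$, $v(1)=1$, monotonicity, and the $O(M^2)$ grid instances of (2).*

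*Proof.* A minimal cover has no piece of length $0$, and has at most $\lceil1/t\rceil$ pieces of length $t$ on each side. There are thus finitely many, and (i) follows from Corollary 3.4. In (ii), the point $z$ of a grid cover can be chosen on the grid. The proof of (4) then uses only the grid constraints, so Corollary 3.4 applies again. □

Let $\mathcal G'_\varepsilon$ be the set (3) with each comparison relaxed to $\rho_g(G_m)\le\rho_g(B_m)+\varepsilon$. The next theorem is proved in Appendix A.

**Theorem 4.5.** *Let $a,b$ be rational, $\mathcal I$ finite and $\mathcal G'\ne\emptyset$. Suppose that the survival functions take rational, polynomial-time computable values at rational points. For $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input length and $1/\varepsilon$, a number $r$ with*

$$\Delta_{\mathcal G'}(X,Y)\le r\le\Delta_{\mathcal G'_\varepsilon}(X,Y)+\varepsilon.$$

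*If some member of $\mathcal G_{a,b}$ satisfies every comparison with slack at least $\gamma>0$, then $r\le\Delta_{\mathcal G'}(X,Y)+\varepsilon(1+2/\gamma)$.*

## 5 | COMPLEXITY OF EXACT COMPUTATION

We consider three input formats, with all numbers rational and written in binary.

- A *finite lottery* is a list of outcomes and probabilities.
- A *lattice histogram* is a finite mixture of uniform distributions on arithmetic progressions that lie in disjoint intervals. Each progression is given by its first term, step and length.
- A *histogram* is a piecewise constant density with finitely many pieces.

The problem DOM asks whether $X\preceq Y$. The problem RISK asks, given $X$, $Y$ and $c$, whether $\rho_{\mathcal G'}(X)\le c$ for $\mathcal G'=\{g\in\mathcal G_{a,b}:\rho_g(Y)\le c\}$. Thus RISK involves a single elicited bound on a certainty equivalent.

**Theorem 5.1.** *Fix rational $a,b\in(0,1]$. Under polynomial-time many-one reductions, DOM and RISK are*

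*(i) NP-complete for finite lotteries;*

*(ii) EXPTIME-complete for lattice histograms;*

*(iii) EXPTIME-hard for histograms.*

*By the time hierarchy theorem, neither problem has a polynomial-time algorithm in cases (ii) and (iii).*

For comparison, consider distortions that are concave up to a rational $\tilde p$ and convex afterwards. They are mixtures of the functions $\min\{t/s,1\}$ with $s\le\tilde p$, the duals of those with $s\le1-\tilde p$, and their limits as $s\downarrow0$. Dominance for this class compares tail integrals of quantile functions. For histograms these are piecewise quadratic, so the comparison takes polynomial time.

### 5.1 | Filling problems

A *filling problem* has item types $i=1,\dots,I$, each with a finite measure $\eta_i$ of bounded support on $\mathbb R$. This measure is the supply of *values* of that type. The problem also has finitely many bin types $e$, each with a nonzero *recipe* $r_e\in\mathbb Z_+^I$, a *target* $c_e$, and a mass $m_e>0$.

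A *filling* of a bin of type $e$ is a list that contains $r_{ei}$ values of type $i$ for each $i$ and sums to $c_e$. A *solution* assigns to each $e$ a measure of mass $m_e$ on its fillings, in such a way that every supply $\eta_i$ is used exactly.

We allow three formats, matching those above. Each $\eta_i$ is, respectively:

- a list of atoms;
- a finite sum of arithmetic progressions of equal atoms, lying in disjoint intervals;
- a list of atoms plus a step density.

**Lemma 5.2.** *In each format, solvability of filling problems reduces in polynomial time to DOM and to RISK.*

*Proof. Step 1: encoding recipes by sizes.* Let $C\ge1$ bound the number of items in a recipe. Let $V\ge1$ bound all values and targets in absolute value. Put

$$R=C+1,\qquad H=RV+1,\qquad \tau_i=H(R^{I+1}+R^i).$$

Give an item of type $i$ and value $\xi$ the size $\tau_i+\xi$. Its size determines its type and value. Give a bin of type $e$ the size $\sum_ir_{ei}\tau_i+c_e$.

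Suppose that a list with $n_i$ items of type $i$ has total size equal to that of bin $e$. Each item is larger than $HR^{I+1}$, and the bin is smaller than $(C+1)HR^{I+1}$. So the list has at most $C$ items, and its total value differs from $c_e$ by at most $RV<H$. Since all $\tau_i$ are integer multiples of $H$, the values sum to $c_e$ and $\sum_in_i\tau_i=\sum_ir_{ei}\tau_i$. Comparing digits in base $R$ gives $n_i=r_{ei}$. Hence the lists of the right total size are exactly the fillings.

*Step 2: applying the duality.* Rescale all sizes into $(0,\min\{a,\frac14\}]$. Let $\mu$ and $\kappa$ be the resulting measures of item sizes and bin sizes. If $\int t\,d\mu\ne\int t\,d\kappa$, there is no solution, and we output a fixed negative instance. Otherwise, we claim that a solution exists if and only if

$$\int g\,d\kappa\le\int g\,d\mu\quad\text{for all }g\in\mathcal G_{a,b}. \tag{11}$$

A solution gives (11) by subadditivity. Conversely, assume (11), and let $\nu$ be the image of $\kappa$ under $t\mapsto1-t$. Since $\int\bar g\,d\nu=|\kappa|-\int g\,d\kappa$, Lemma 4.1 provides a covering from $(\mu,\nu)$ of mass at least $|\kappa|$.

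The stock has total length $\int t\,d\mu+\int t\,d\nu=|\kappa|$, and every cover has length at least one. So the covering has mass $|\kappa|$ and uses the whole stock, and almost every cover has length exactly one. Right pieces have length at least $\frac34$, so such a cover has at most one of them. As $|\nu|=|\kappa|$, almost every cover has exactly one. Its left pieces sum to the corresponding bin size, and Step 1 gives a solution.

*Step 3: passing to losses.* Let $U$ be uniform on $(0,1)$. For a finite measure $\omega$ on $(0,1)$ and $W\ge|\omega|$, put $Z_\omega=\omega([U,1))/W$. The set $\{x\in[0,1]:S_{Z_\omega}(x)>t\}$ has length $\omega((t,1))/W$. Hence

$$\rho_g(Z_\omega)=W^{-1}\int g\,d\omega.$$

Take $X=Z_\kappa$ and $Y=Z_\mu$ with a common $W$. In the third format, first add Lebesgue measure on $(0,1)$ to both measures, which makes $X$ and $Y$ histograms. In every case the losses have the required format, and (11) says that $X\preceq Y$.

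*Step 4: RISK.* Let $g_1(t)=t$ and $g_2(t)=\max\{2t-1,\min\{2t,\frac12\}\}$. Both equal their duals and lie in $\mathcal G_{a,b}$. Both have integral $\frac12$ and are linear on $[0,\frac14]$, with slopes $1$ and $2$. Therefore $\rho_{g_j}(X)=\rho_{g_j}(Y)$ for $j=1,2$, and $\rho_{g_1}(Y)<\rho_{g_2}(Y)$. Let $c$ be the midpoint of these two values.

If $X\preceq Y$, the RISK instance is positive. Otherwise, choose $g\in\mathcal G_{a,b}$ with $\rho_g(X)>\rho_g(Y)$. Some convex combination $h$ of $g,g_1,g_2$, with a small positive weight on $g$, has $\rho_h(Y)=c$. Then $\rho_h(X)>c$, and the instance is negative. □

### 5.2 | Shift systems

A *countdown game* has a finite state set $\mathcal S$ and transitions $(s,d,s')$, where $d$ is a positive integer written in binary. Let $\mathcal T(s,d)$ be the set of such $s'$. In position $(s,k)$, Player 1 chooses $d\le k$ with $\mathcal T(s,d)\ne\emptyset$. Player 2 chooses $s'\in\mathcal T(s,d)$, and play moves to $(s',k-d)$. Player 1 wins if the counter reaches $0$, and loses if no move is available at a positive counter. Deciding the winner from a given position $(s_0,k_0)$ is EXPTIME-complete (Jurdziński et al., 2008).

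A *shift system* asks for sequences $x_e:\mathbb Z\to\mathbb R_+$, $e\in E$, such that

$$\sum_{e\in E_q}x_e(k-d_{qe})=\sigma_q(k)\qquad\text{for all }k\in\mathbb Z,\ q=1,\dots,Q. \tag{12}$$

Here $E$ is finite and is the union of the sets $E_q$. The shifts $d_{qe}$ are integers, and the $\sigma_q$ are nonnegative step functions given by their breakpoints and values. Such systems are periodically specified problems in the sense of Orlin (1981) and Marathe et al. (1998). We need a hard family in which two moments of a solution are known in advance.

**Lemma 5.3.** *From a countdown game one can compute in polynomial time a shift system and positive integers $m,K$ with the following properties. All shifts and the supports of all $\sigma_q$ lie in $[0,K]$. If Player 1 wins, the system has no solution. If Player 1 loses, it has a solution supported in $[0,K]$ with*

$$\sum_kx_e(k)=m,\qquad\sum_kk\,x_e(k)=mK/2\qquad\text{for all }e\in E. \tag{13}$$

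*Proof. Step 1: simulating the game.* We may assume that $k_0\ge1$ and that all durations satisfy $d\le k_0$. Put $N=2k_0$ and $\Lambda=|\mathcal S|$. For nonnegative sequences $u_s,w_s$, impose for all $k\in\mathbb Z$

$$u_s(k)+w_s(k)=\mathbf 1_{[0,k_0]}(k),\qquad u_s(k)\le\mathbf 1_{[1,k_0]}(k),\qquad w_{s_0}(k)\le\mathbf 1_{[0,k_0-1]}(k).$$

Whenever $\mathcal T(s,d)\neq\emptyset$, impose also

$$u_s(k)+\sum_{s'\in\mathcal T(s,d)}w_{s'}(k-d)\le|\mathcal T(s,d)|\,\mathbf 1_{[0,N]}(k).$$

By induction on $k\le k_0$, every solution has $w_s(k)=1$ at each winning position of Player 1. So no solution exists if $(s_0,k_0)$ is winning. If it is losing, take $w_s$ and $u_s$ to be the indicators of the winning and losing positions with counter in $[0,k_0]$. These satisfy all constraints.

Adding slack sequences gives a system of the form (12), with right-hand sides that we denote by $\sigma_q^0$. Its shifts lie in $[0,N]$, each equation has an unshifted term, and $0\le\sigma_q^0\le\Lambda\mathbf 1_{[0,N]}$. If Player 1 loses, it has a solution with $0\le x_e^0\le\Lambda\mathbf 1_{[0,N]}$.

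*Step 2: fixing the moments.* Put $K=9N$, $m=2\Lambda(N+1)$, $h=2\Lambda\mathbf 1_{[4N,5N]}$, and

$$(\Gamma f)(k):=f(k)-2f(k-4N)+f(k-8N).$$

Keep the left-hand sides, and use the new right-hand sides

$$\sigma_q(k):=(\Gamma\sigma_q^0)(k)+\sum_{e\in E_q}h(k-d_{qe}).$$

These are nonnegative because of the unshifted term. They have polynomially many steps, are supported in $[0,K]$, and agree with $\sigma_q^0$ for $k<4N$.

If Player 1 loses, $x_e=\Gamma x_e^0+h$ is a nonnegative solution supported in $[0,K]$. The sum and the first moment of $\Gamma x_e^0$ vanish, so (13) holds.

Conversely, let $x$ solve the new system, and set all its entries with $k>N$ to zero. The equations at $k\le N$ are unaffected. At $N<k\le2N$, the right-hand sides vanish, so all terms were already zero. At $k>2N$, all terms have been set to zero. The truncated sequences therefore solve the system of Step 1, and Player 1 loses. □

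### 5.3 | Proof of Theorem 5.1

*Part (i).* Given a PARTITION instance $n_1,\dots,n_I$, let $\eta_i$ have unit atoms at $0$ and $n_i$. Take one bin type, with recipe $(1,\dots,1)$, target $\frac12\sum_in_i$ and mass $2$. Any filling gives a partition. Conversely, the two halves of a partition give a solution. Lemma 5.2 yields NP-hardness.

By Corollary 4.4(i), a positive answer to DOM or RISK means that a finite system of linear inequalities in $|T|$ variables, one of them strict, is infeasible. By Helly's theorem, at most $|T|+1$ of them are already infeasible. Writing the multiplicities of pieces in binary gives a certificate that can be checked in polynomial time. Hence both problems are in NP.

*Part (ii).* The constants $a,b$ and all survival probabilities have a common denominator of polynomial bit length. The linear program in Corollary 4.4(ii) can thus be built and solved in exponential time.

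For hardness, take the system from Lemma 5.3 and list each equation twice. The duplication is used only in part (iii). With $Q$ now denoting the total number of equations, put

$$D=2K+Q+1,\qquad s_q=D^q,\qquad Q_e=\{q:e\in E_q\}.$$

Define a filling problem as follows.

- Item type $q$ has an atom of mass $\sigma_q(k)$ at the value $ks_q$, for each $k$.
- For each $e$, a separate *token* type has atoms of mass $mK/2$ at $0$ and at $-\sum_{q\in Q_e}s_q$.
- Bin type $e$ has mass $m$ and target $\sum_{q\in Q_e}d_{qe}s_q$. Its recipe is one item of each type $q\in Q_e$ and $K$ of its own tokens.

This problem is in the lattice format and has polynomial encoding length. A list with item values $k_qs_q$ and with $j$ nonzero tokens meets the target exactly when

$$\sum_{q\in Q_e}(k_q-j-d_{qe})D^q=0. \tag{14}$$

Each coefficient has absolute value at most $2K<D$. Hence (14) holds if and only if $k_q=j+d_{qe}$ for all $q\in Q_e$.

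Given a solution of the filling problem, let $x_e(j)$ be the mass of fillings of type $e$ with $j$ nonzero tokens. Exact use of the supply of type $q$ is then equation $q$ of (12). Conversely, a solution of (12) supported in $[0,K]$ prescribes these masses, and (13) says that the bins and tokens are used exactly. So the filling problem is solvable if and only if Player 1 loses. Since EXPTIME is closed under complementation, Lemma 5.2 completes the proof.

*Part (iii).* We modify this filling problem so that it has only polynomially many atoms. Replace the atom of type $q$ at $ks_q$ by the constant density $\sigma_q(k)$ on

$$[\,ks_q-\tfrac12,\ (k+1)s_q-\tfrac12\,).$$

These intervals are adjacent, so the density has no more steps than $\sigma_q$. Call the intervals $[ks_q-\frac12,ks_q+\frac12)$ the *cores*. Put $n_q=\sum_k\sigma_q(k)$. The supply of type $q$ outside the cores has mass $n_q(s_q-1)$. To remove it, add the following for each $q$.

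- A *blocker* type has density $n_q$ on the values $-\theta$, $\theta\in[\frac12,s_q-\frac12)$.
- A new token type has mass $(s_q-1)\sum_kk\sigma_q(k)$ at $-s_q$, and mass $(s_q-1)\sum_k(K-k)\sigma_q(k)$ at $0$.
- A new bin type has mass $n_q(s_q-1)$ and target $0$. Its recipe is one item of type $q$, one blocker, and $K$ of the new tokens.

In a filling of a new bin, the item of type $q$ has value $js_q+\theta$ for an integer $j$, so it lies outside the cores. The mass of these bins equals the whole supply outside the cores. Every solution therefore leaves exactly the cores to the old bins.

In an old bin, the offsets of the items from the centers of their cores sum to at most $Q/2$ in absolute value. The left-hand side of (14) is a multiple of $D>Q$, so it must still vanish. As in part (ii), we obtain a solution of (12).

Conversely, suppose that Player 1 loses. Match each item $ks_q+\theta$ outside the cores with the blocker $-\theta$, with $k$ nonzero tokens, and with $K-k$ zero tokens. This uses the new bins, blockers and tokens exactly.

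For the old bins, start from the solution in part (ii) and draw $\theta$ uniformly from $(-\frac12,\frac12)$. In each pair of duplicate equations, add $\theta$ to the item of one and $-\theta$ to the item of the other. All sums are preserved, and each core is used with its prescribed density. The modified problem is thus solvable if and only if Player 1 loses, and Lemma 5.2 applies. □

*Remark 5.4.* The counting argument in Step 2 of Lemma 5.2 also shows that the combined stock $\mu+\nu$ can be grouped into unit bins without waste exactly when the filling problem is solvable. Hence it is EXPTIME-hard to decide whether a finite mixture of atoms and uniform distributions admits a perfect packing.

## 6 | CONCLUDING REMARKS

With given boundary constants, the possibility and certainty effects restrict decision weights exactly through covers of the unit interval. For bounded losses, this determines both the robust risk and the dominance relation. It also shows that no exact polynomial-time reformulation exists for histograms. The hard instances use very finely specified probabilities, and Corollary 4.4 and Theorem 4.5 remain available for coarse data or moderate accuracy.

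Two questions are left open. We do not know whether dominance between continuous histograms is decidable at all. We have also not treated the outer minimization over decisions, which is in general nonconvex for this ambiguity set.

## APPENDIX A: PROOF OF THEOREM 4.5

Let $N=\lceil11/\varepsilon\rceil$ and $\delta=1/N$. Let $T$ consist of the numbers $S_Z(j\delta)$, $0\le j<N$, for all losses $Z$ in the input. For $v\in\mathbb R^T$, put

$$\ell_Z(v):=\delta\sum_{j=0}^{N-1}v(S_Z(j\delta)).$$

Since $g\circ S_Z$ is monotone, every distortion function $g$ satisfies

$$|\ell_Z(v)-\rho_g(Z)|\le\delta+\|v-g\|, \tag{A.1}$$

where $\|\cdot\|$ is the maximum norm on $T$.

*Step 1: a test for covers.* Let $v\in[-\delta,1+\delta]^T$. For $t\in T$, let $\alpha(t)$ be the least multiple of $\delta$ strictly above $v(t)+\delta$. Let $\beta(1-t)$ be the least multiple of $\delta$ strictly above $1-v(t)+\delta$. All other prices are infinite. The finite prices are positive multiples of $\delta$.

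For each $j<N$, the knapsack recursion finds the greatest total length $A_j$ of left pieces of total cost at most $j\delta$. Let $A_j^1$ be the greatest length of a single left piece of cost at most $j\delta$, or $0$ if there is none. With this budget, the left side of a cover can reach exactly the points

$$z\le L_j:=\max\{A_j^1,\min\{A_j,a\}\}.$$

Define $R_j$ in the same way for right pieces. A cover of cost less than one exists if and only if $L_j+R_{N-1-j}\ge1$ for some $j$. It can then be found in polynomial time.

If such a cover exists, consider the inequality

$$\sum_i[w(x_i)+\delta]+\sum_j[1-w(1-y_j)+\delta]\ge1.$$

It fails at $w=v$. By (4), it holds at every $w$ within distance $\delta$ of a member of $\mathcal G_{a,b}$. If no such cover exists, Theorem 3.3 gives $g\in\mathcal G_{a,b}$ with $\|v-g\|\le2\delta$.

*Step 2: the search.* Fix a level $c\in\delta\mathbb Z\cap[-1,1]$. Accept a point $v$ if it lies in $[-\delta,1+\delta]^T$, Step 1 finds no cover of cost less than one, and

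$$\ell_X(v)-\ell_Y(v)\ge c-4\delta,\qquad\ell_{G_m}(v)\le\ell_{B_m}(v)+4\delta\quad(m\in\mathcal I).$$

Otherwise, return a violated inequality.

Suppose that $c\le\Delta_{\mathcal G'}(X,Y)$, and let $g^*$ attain the supremum. By (A.1) and Step 1, every returned inequality holds on the cube of radius $\delta$ around $g^*|_T$. The ellipsoid method (Grötschel et al., 1988, Chapter 3) therefore reaches an accepted point within a number of steps polynomial in $|T|$ and $\log N$.

Run the method for that many steps at each level. Let $c^*$ be the largest level at which a point is accepted, and output $r=c^*+\delta$. Then $r\ge\Delta_{\mathcal G'}(X,Y)$.

At level $c^*$, Step 1 and (A.1) give $g\in\mathcal G'_{10\delta}$ with $\rho_g(X)-\rho_g(Y)\ge c^*-10\delta$. Since $11\delta\le\varepsilon$, this proves $r\le\Delta_{\mathcal G'_\varepsilon}(X,Y)+\varepsilon$.

Finally, suppose that $g_0\in\mathcal G_{a,b}$ has slack at least $\gamma$ in every comparison. For $g\in\mathcal G'_\varepsilon$ and $\theta=\varepsilon/(\varepsilon+\gamma)$, the mixture $(1-\theta)g+\theta g_0$ belongs to $\mathcal G'$. Its objective value differs from that of $g$ by at most $2\theta\le2\varepsilon/\gamma$. This proves the last assertion. □
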